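# Shortest Path Interdiction with Budget (1+ε)B: A Polylogarithmic Approximation in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The shortest path interdiction problem asks for a set of arcs of total cost at most $B$ whose removal makes the $s$-$t$-distance in a directed graph as large as possible. Boeckmann, Thielen, and Wittmann proved that its temporal versions for duration and traversal time are strongly $\mathcal{NP}$-hard. They also pointed out that no non-trivial approximation algorithm is known even for static graphs.

We show that an arbitrarily small relative increase of the budget suffices for a polylogarithmic guarantee. For directed graphs with $m$ arcs and arbitrary nonnegative lengths and costs, we give a randomized algorithm that spends at most $(1+\varepsilon)B$ and comes within a factor $(\log m/\varepsilon)^{O(1)}$ of the best distance achievable with budget $B$. Its expected running time is quasi-polynomial. For every fixed $\delta>0$, a variant achieves the factor $O(m^\delta\varepsilon^{-O(1)})$ in expected polynomial time. Both algorithms apply to the two hard temporal versions, with or without waiting time constraints.

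For polynomially bounded integer lengths, the quasi-polynomial algorithm achieves a polylogarithmic factor without exceeding the budget, for all but an inverse polylogarithmic fraction of the budgets in every range $[B_0,2B_0]$. Finally, we show that such a guarantee for all budgets would yield a polylogarithmic approximation for minimum temporal separators.

**Keywords and phrases** Interdiction Problems, Most Vital Arcs, Temporal Graphs, Approximation Algorithms, Sherali–Adams Hierarchy

## 1 Introduction

How much can an attacker with limited resources lengthen the shortest route between two nodes of a network? This is the *shortest path interdiction problem*, a standard model for the vulnerability of transportation and communication networks. The question also arises in *temporal graphs*, whose arcs can be used only at specified times.

Boeckmann, Thielen, and Wittmann [5] classified the temporal problem for four notions of a shortest path. Interdicting latest start or earliest arrival paths reduces to minimum cuts. Interdicting shortest duration or shortest traversal paths is strongly $\mathcal{NP}$-hard, as is the static problem. This leaves the question of how well the hard problems can be approximated, which [5] records as open already for static graphs.

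In this paper, we obtain a polylogarithmic guarantee in quasi-polynomial time when the budget may be exceeded by a factor $1+\varepsilon$. We then study when this excess can be avoided.

### 1.1 Previous Work

We begin with static graphs. Shortest path interdiction is $\mathcal{NP}$-hard [2, 4], and so is approximating it within a factor smaller than 2 [13]. Under the Unique Games Conjecture, Lee [14] ruled out every constant factor, even if the budget may be exceeded by an arbitrary constant factor. A proof of that conjecture was recently announced [17].

A factor $n-1$ on graphs with $n$ nodes is elementary: find the largest threshold such that the arcs shorter than the threshold admit an $s$-$t$-cut within the budget. We know of no published guarantee of the form $n^{1-\Omega(1)}$ for general directed graphs, even with a constant-factor increase of the budget. In contrast, guarantees with a small budget increase have long been available for network flow interdiction [6].

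Prescribing the distance and minimizing the cost gives the *length-bounded cut problem*. For unit lengths and costs, Baier et al. [1] obtained the ratios $O(n^{2/3})$ for arc removal and $O(\sqrt n)$ for node removal, together with matching integrality gaps for the natural linear program. Chlamtáč and Kolman [8] improved the ratios for bounded target distances.

On temporal graphs, the duration and traversal versions are $\mathcal{NP}$-hard to approximate within a factor smaller than $3/2$, and they are polynomial-time solvable on extension-parallel graphs [5]. Dondi and Lafond [9] gave a logarithmic approximation for the number of temporal edges needed to destroy all paths of bounded duration. Destroying all temporal paths by removing nodes is the $\mathcal{NP}$-hard *temporal separator problem* [12, 19].

### 1.2 Our Contribution

Our main result (Theorem 11) is an algorithm that uses budget $(1+\varepsilon)B$ and loses only a factor $(\log m/\varepsilon)^{O(1)}$ in the distance. It runs in expected quasi-polynomial time, and an expected polynomial-time variant loses $O(m^\delta\varepsilon^{-O(1)})$ for any fixed $\delta>0$. The result covers arbitrary directed graphs and both hard temporal objectives. The constant exponents are large, and we have not optimized them.

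For integer lengths at most $W$, the budget increase can be avoided unless $B$ lies in one of $O(\log(mW))$ short intervals (Theorem 12). We do not obtain a polylogarithmic guarantee for every hard budget. We prove instead that this would require a corresponding approximation for temporal separators, even for the duration objective with zero traversal times (Theorem 14).

The algorithm rounds a Sherali–Adams relaxation [18] to node potentials by means of monotone maps that commute with adding a constant. Such maps are called topical [11], and they preserve every distance constraint that their inputs satisfy. We combine conditioning, in the spirit of [3, 15], with threshold rounding for ordered labels [7] and with selection by exponentially distributed noise [10, 16].

The new ingredients are two operations. The first makes the potential of every node almost deterministic with high probability, although each conditioning reveals only one arc. The second narrows the range of a potential at almost no cost once it is almost deterministic. Their losses are small enough to give a total budget factor of $1+\varepsilon$.

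## 2 Problem Definition

Let $G=(V,R)$ be a directed graph with $n$ nodes, $m\ge2$ arcs, no isolated nodes, and terminals $s\ne t$. Each arc $r$ has a length $\ell(r)\in\mathbb Q_{\ge0}$ and a removal cost $c(r)\in\mathbb Q_{\ge0}\cup\{\infty\}$.

▶ **Definition 1.** *The* value *of $S\subseteq R$ is the $s$-$t$-distance in $(V,R\setminus S)$. Given a budget $B>0$, the* static shortest path interdiction problem *(S-SP-IP) asks for a set $S$ of maximum value with $c(S)\le B$. This maximum is denoted by $\mathrm{OPT}(B)$.*

For temporal graphs, we use the model of [5]. Each arc $r$ has a start time $\tau(r)$ and a traversal time $\lambda(r)\ge0$. A *temporal path* is a walk $(r_1,\dots,r_k)$ in which all waiting times $\tau(r_{i+1})-\tau(r_i)-\lambda(r_i)$ are nonnegative. Under *waiting time constraints*, they are also bounded from above.

▶ **Definition 2.** *The problems T-STP-IP and T-SDP-IP are defined like S-SP-IP. The value of $S$ is, respectively, the minimum* traversal time *$\sum_i\lambda(r_i)$ or the minimum* duration *$\tau(r_k)+\lambda(r_k)-\tau(r_1)$ of a temporal $s$-$t$-path avoiding $S$.*

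▶ **Observation 3.** *Both temporal problems, with or without waiting time constraints, reduce to S-SP-IP on $O(m^2)$ arcs, preserving costs and values.*

**Proof.** Represent each temporal arc $r$ by a separate arc $(r^-,r^+)$ of length $\lambda(r)$ and cost $c(r)$. Add an arc $(r^+,e^-)$ whenever $e$ may follow $r$. Its length is zero for T-STP-IP and the waiting time for T-SDP-IP. Add zero-length arcs $(s,r^-)$ for all $r$ leaving $s$ and $(r^+,t)$ for all $r$ entering $t$. All added arcs have infinite cost. Then $s$-$t$-walks correspond to admissible temporal $s$-$t$-paths with the same objective value. ◀

A *$(b,\alpha)$-approximation algorithm* always returns a set of cost at most $bB$ and value at least $\mathrm{OPT}(B)/\alpha$. Its running time may be random. We omit factors polynomial in the encoding length from running times.

## 3 Approximation Algorithms

In Sections 3.1 to 3.3, we fix $\varepsilon\in(0,1/10]$ and an integer $D\ge\max\{n,m,4\}$, and we assume that all lengths lie in $\{0,\dots,D\}$. General lengths are handled in Section 3.4.

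### 3.1 Local Distributions

The *excess* of an arc $r=(u,v)$ under $y\in\mathbb R^V$ is
$$\mathrm{ex}_r(y):=(y_v-y_u-\ell(r))^+.$$
Removing all arcs of positive excess leaves an $s$-$t$-distance of at least $y_t-y_s$. Conversely, let $S$ have value at least $D$. Then the distances from $s$ in $(V,R\setminus S)$, capped at $D$, form a labeling $x\in\{0,\dots,D\}^V$ with $x_s=0$ and $x_t=D$ under which only arcs of $S$ have positive excess.

▶ **Definition 4.** *A* system $\mu$ of level $k$ *assigns to each set of at most $k$ nodes a distribution on its labelings with values in $\{0,\dots,D\}$. These distributions agree on common nodes and satisfy $x_s=0$ and $x_t=D$ with probability one. We write $p_r:=\Pr_\mu[\mathrm{ex}_r(x)>0]$.*

Systems of level $k$ are described by a linear program of size $D^{O(k)}$. An *outcome* of an arc is a labeling of its endpoints. Conditioning on an outcome of positive probability gives a system of level $k-2$. If the outcome is drawn from $\mu$, the conditioned distributions average to those of $\mu$.

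We use two settings of four parameters, where $l:=\lceil\log_2D\rceil$ and $k\ge16$ is a fixed integer.

| | $T$ | $Q$ | $\beta$ | $\gamma$ |
|---|---|---|---|---|
| Setting I | $2l^2+1$ | $2$ | $1/l$ | $1/l$ |
| Setting II | $k^2+1$ | $\lceil D^{1/k^2}\rceil$ | $1/k$ | $1$ |

In both settings, $\theta:=1-\gamma+\gamma/Q$ satisfies $\theta^{T-1}\le1/D$. The remaining parameters are
$$p_0:=\frac\varepsilon D,\qquad \sigma:=\frac1{12T\lceil1/\varepsilon\rceil},\qquad \zeta:=\left\lceil\frac{14Q(1+\gamma Q)^{1/\beta}}{\sigma^3}\right\rceil^{-1},\qquad \eta:=\min\left\{\zeta,\frac{p_0}{2\cdot4^T}\right\},$$
$$\Lambda:=\left\lceil\ln\frac{3m}\eta\right\rceil,\qquad \xi:=\frac{\sigma\zeta}{23\Lambda},\qquad K:=\frac\Lambda{\xi^2},\qquad M:=\frac{12K}\xi,\qquad A:=2(TM+1)p_0^{-\beta}.$$

In Setting I, we have $(1+\gamma Q)^{1/\beta}\le e^2$ and $p_0^{-\beta}\le2/\varepsilon$, so $A=(\log D/\varepsilon)^{O(1)}$. In Setting II, we have $1/\zeta=O_k(D^{2/k}\varepsilon^{-3})$, so $A=O_k(D^{8/k}\varepsilon^{-O(1)})$, where the exponent of $\varepsilon$ is an absolute constant.

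The next two sections prove the following proposition.

▶ **Proposition 5.** *Given a system of level $4T+2$, one can sample $y\in[0,D]^V$ with $y_s=0$ and $y_t=D$ in expected time $(D/\varepsilon)^{O(T)}$ such that, for every arc $r$,*

1. *$p_r=0$ implies $\mathrm{ex}_r(y)=0$,*
2. *$\mathbb E[\mathrm{ex}_r(y)]\le(1+\varepsilon)(p_r+p_0)D$, and*
3. *$\Pr[\mathrm{ex}_r(y)>0]\le A(p_r+p_0)$.*

To work with integers, we multiply all labels and lengths by $U:=Q^T/\xi$ and set $H:=DU$. A *width* is a number $h=H/Q^i$ with $i\in\{0,\dots,T\}$. For every width, $\xi h$ and $\sigma h$ are integers. We abbreviate $g:=(1+\sigma)^3$ and note that $(1-2\sigma)^{-1}\le g\le1.1$.

### 3.2 Averages and Maxima That Rarely Change

A map $f:\mathbb Z^d\to\mathbb Z$ is *topical* if it is nondecreasing and $f(z+a\mathbf1)=f(z)+a$ for all $a\in\mathbb Z$. An ordinary average changes whenever one input changes, which would create many small positive excesses. We therefore use the following replacement.

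▶ **Lemma 6.** *For every positive integer $q$, there is a random topical map $\mathrm{av}:\mathbb Z^K\to\mathbb Z$ that is always within $3q$ of the arithmetic mean and satisfies, for all $z\in\mathbb Z^K$ and $d\in\mathbb Z_{\ge0}^K$,*
$$\mathbb E[\mathrm{av}(z+d)-\mathrm{av}(z)]=\frac1K\sum_id_i,\qquad \Pr[\mathrm{av}(z+d)>\mathrm{av}(z)]\le\frac1K\sum_i\left(\mathbf1[d_i>0]+\frac Kqd_i\right).$$

**Proof.** Choose $o_1,\dots,o_K\in\{0,\dots,q-1\}$ and $J\in\{0,\dots,K-1\}$ independently and uniformly. Define
$$F_z(a):=\sum_i\left\lfloor\frac{z_i+o_i-a}q\right\rfloor,\qquad \mathrm{av}(z):=\max\{a\in\mathbb Z:F_z(a)\ge J\}.$$
This map is topical. If $\bar z$ is the mean of $z$, then $|F_z(a)-K(\bar z-a)/q|<K$. Applying this at $\mathrm{av}(z)$ and at $\mathrm{av}(z)+1$ gives $\bar z-2q-1<\mathrm{av}(z)<\bar z+q$.

By linearity and the union bound, it suffices to raise a single coordinate $z_i$, which we do in $d_i$ unit steps. Step $j$ increases $F_z(a)$ by one exactly for $a\equiv a_j\pmod q$, where $a_j:=z_i+o_i+j$. Since $F_z(a+q)=F_z(a)-K$, the step changes the output for exactly one value of $J$, namely
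$$J\equiv\sum_{i'\ne i}\left\lfloor\frac{z_{i'}+o_{i'}-a_j}q\right\rfloor\pmod K.$$
For this value, the output increases by one, which proves the first formula.

From one step to the next, each summand changes with probability $1/q$. The expected number of values of $J$ affected by any step is therefore at most $1+Kd_i/q$. This proves the second formula. ◀

For a width $h$, set $q:=\xi h$ and $b:=16q/\sigma$. For every arc $e$, independently draw a map $\mathrm{av}_e$ as in Lemma 6 and an integer $\nu_e\ge0$ with $\Pr[\nu_e\ge i]=(1-1/b)^i$. For an array $z\in\mathbb Z^{R\times K}$ with rows $z_e$, define
$$\mathrm{MAX}(z):=\max_e\big(\mathrm{av}_e(z_e)+\nu_e\big)-\max_e\big(\mathrm{av}_e(0)+\nu_e\big),\qquad \mathrm{MIN}(z):=-\mathrm{MAX}(-z).$$
Both maps are topical and send $0$ to $0$.

▶ **Lemma 7.** *Let $Z\le Z'$ be random arrays, independent of $\mathrm{MAX}$, with entries in a fixed integer interval of length at most $h$. Suppose that, within each row $e$, the pairs $(Z_{ei},Z'_{ei})$ are independent and identically distributed. Let $\bar z_e:=\mathbb EZ_{e1}$, $\bar z'_e:=\mathbb EZ'_{e1}$, and $d_e:=Z'_{e1}-Z_{e1}$. Then there is a probability vector $\pi$ on $R$ such that*

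1. *with probability at least $1-\eta$, both $|\mathrm{MAX}(Z)-\max_e\bar z_e|$ and $|\mathrm{MAX}(Z')-\max_e\bar z'_e|$ are at most $\zeta h$,*
2. *$\sum_e\pi_e\bar z'_e\ge\max_e\bar z'_e-\zeta h$,*
3. *$\mathbb E[\mathrm{MAX}(Z')-\mathrm{MAX}(Z)]\le(1+\sigma)\sum_e\pi_e\mathbb Ed_e+\eta h$, and*
4. *$\Pr[\mathrm{MAX}(Z')>\mathrm{MAX}(Z)]\le(1+\sigma)\sum_e\pi_e\big(\Pr[d_e>0]+\frac Kq\mathbb Ed_e\big)+\eta$.*

*Statements 1, 3, and 4 also hold for $\mathrm{MIN}$, with minima in statement 1 and a possibly different vector $\pi$.*

**Proof.** By Hoeffding's inequality, a row mean differs from its expectation by more than $q$ with probability at most $2\exp(-2K\xi^2)\le\exp(-\Lambda)$. Also, $\Pr[\nu_e>b\Lambda]\le\exp(-\Lambda)$. With probability at least $1-3m\exp(-\Lambda)\ge1-\eta$, none of these events occurs. The errors in statement 1 are then at most $7q+b\Lambda\le\zeta h$.

Break ties by a fixed order of the arcs, and let $\pi_e$ be the probability that $e$ maximizes $\bar z'_e+\nu_e$. Each $\nu_e$ is stochastically dominated by an exponential variable of mean $b$. Thus, $\mathbb E\max_e\nu_e\le b(1+\ln m)\le\zeta h$, which proves statement 2.

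Now fix $Z$, $Z'$, and the maps $\mathrm{av}_e$ such that all row means of $Z'$ are within $q$ of their expectations. Say that $e$ *wins* if it maximizes $\mathrm{av}_e(Z'_e)+\nu_e$. If $e$ wins, then it maximizes $\bar z'_e+\nu_e$ after $\nu_e$ is increased by $8q$. Hence, $e$ wins with probability at most
$$(1-1/b)^{-8q}\pi_e\le(1+\sigma)\pi_e.$$
Moreover, $\mathrm{MAX}(Z')-\mathrm{MAX}(Z)\le\mathrm{av}_e(Z'_e)-\mathrm{av}_e(Z_e)$ for the winner $e$. Taking expectations and applying Lemma 6 gives statements 3 and 4, since the excluded event has probability at most $\eta$ and the difference never exceeds $h$.

For $\mathrm{MIN}$, apply these statements to $-Z'\le-Z$. ◀

### 3.3 Rounding Rules

A *term* is an integer-valued function of at most two labels. A *rule* for a system $\mu$ is a map $\Phi$ from terms to integers with the following properties:

- $\Phi(0)=0$, and $\Phi(Z+a)=\Phi(Z)+a$ for all $a\in\mathbb Z$.
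- $\Phi(Z)\le\Phi(Z')$ whenever $Z$ and $Z'$ depend on the same two labels and $Z\le Z'$ holds $\mu$-almost surely.

In particular, a rule evaluates almost surely constant terms exactly. A rule for a conditioned system is also a rule for $\mu$. Applying $\mathrm{MAX}$ or $\mathrm{MIN}$ to the values of an array of rules again gives a rule.

Let $\mathrm{clip}_I$ denote the projection onto an interval $I$. The *narrowing* of a rule $\Phi$ to a width $h'$ is obtained by drawing $\rho$ uniformly from $\{\sigma h'+1,\dots,(1-\sigma)h'\}$ and setting
$$f_Z(a):=\Phi(\mathrm{clip}_{[a,a+h']}Z)-a,\qquad a_Z:=\max\{a\in\mathbb Z:f_Z(a)\ge\rho\},\qquad \Phi^\downarrow(Z):=a_Z+\rho.$$
Since $f_Z(a)=\Phi(\mathrm{clip}_{[0,h']}(Z-a))$, the function $f_Z$ falls from $h'$ to $0$ in steps of zero or one. Consequently, $f_Z(a_Z)=\rho$. The same identity shows that $\Phi^\downarrow$ is a rule.

A *tilted outcome* of an arc is drawn as follows. With probability $1-\sigma$, draw one outcome. Otherwise, draw two independent outcomes and keep the one that gives the smaller label to the head of the arc, preferring the first in a tie. Tilting increases the probability of any outcome by a factor of at most $1+\sigma$.

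We now define random rules recursively, using independent randomness in all calls. The maps $\mathrm{MAX}$ and $\mathrm{MIN}$ are those for width $h$.

- $\Theta_0(\mu,h)$ draws one uniform number in $(0,1]$ and maps every term to the corresponding quantile of its distribution under $\mu$.
- $\Psi_j(\mu,h)$ draws $K$ tilted outcomes of every arc $e$, which give conditioned systems $\mu_{ei}$. It applies $\mathrm{MIN}$ to the rules $\Theta_{j-1}(\mu_{ei},h)$.
- $\Phi_j(\mu,h)$ draws $K$ ordinary outcomes of every arc $e$, which give conditioned systems $\mu_{ei}$. It applies $\mathrm{MAX}$ to the rules $\Psi_j(\mu_{ei},h)$.
- For $j\ge1$, the rule $\Theta_j(\mu,h)$ is $\Phi_j(\mu,h)$ with probability $1-\gamma$. Otherwise, it is the narrowing of $\Phi_j(\mu,h/Q)$ to the width $h/Q$.

Level $4j+2$ suffices for $\Phi_j$ and $\Theta_j$. The algorithm draws one rule $\Phi_T(\mu,H)$ and applies it to all labels. The lemmas below concern the systems and widths that occur in this recursion.

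#### 3.3.1 Analysis for a Single Arc

Fix an arc $r=(u,v)$. An *$h$-pair* consists of the terms
$$X=\mathrm{clip}_I\min\{x_v,x_u+\ell(r)\},\qquad Y=\mathrm{clip}_I\,x_v$$
for an integer interval $I$ of length at most $h$. Clipping an $h$-pair to an integer interval of length $h'$ gives an $h'$-pair.

For an $h$-pair and a system $\mu$, let
$$p:=\Pr\nolimits_\mu[X<Y],\qquad \tilde p:=p+p_0,\qquad \mathrm{disp}(\mu):=\min_{z\in\mathbb Z}\mathbb E_\mu\big[(Y-z)^++(z-X)^+\big].$$
The *dispersion* $\mathrm{disp}(\mu)$ is a minimum of linear functions and hence concave in $\mu$. For a random rule $\Phi$, we write
$$\mathsf L(\Phi):=\mathbb E[\Phi(Y)-\Phi(X)],\qquad \mathsf P(\Phi):=\Pr[\Phi(Y)>\Phi(X)].$$

The first lemma shows that $\Phi_j$ is accurate and depends mostly on systems of small dispersion.

▶ **Lemma 8.** *Let $j\ge1$, let $(X,Y)$ be an $h$-pair, and let $\Phi=\Phi_j(\mu,h)$.*

1. *With probability at least $1-\eta$, we have $\Phi(X)\ge\mathbb E_\mu X-\zeta h$ and $\Phi(Y)\le\mathbb E_\mu Y+3\zeta h$.*
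2. *There is a random, twice conditioned system $\mu''$ that averages to $\mu$ and satisfies $\mathbb E\,\mathrm{disp}(\mu'')\le(p+6\zeta/\sigma)h$ such that, for $\Theta=\Theta_{j-1}(\mu'',h)$,*
$$\mathsf L(\Phi)\le g\,\mathbb E\,\mathsf L(\Theta)+3\eta h,\tag{1}$$
$$\mathsf P(\Phi)\le g\,\mathbb E\,\mathsf P(\Theta)+\frac K{\xi h}\big(2g\,\mathbb E\,\mathsf L(\Theta)+2\eta h\big)+3\eta.\tag{2}$$

**Proof.** For a system $\mu'$, let $\Delta(\mu'):=\mathbb E|Y_1-Y_2|$, where $Y_1$ and $Y_2$ are independent copies of $Y$ under $\mu'$. Consider row $r$ when $\Psi_j(\mu',h)$ is applied to $Y$. An outcome of $r$ determines $Y$, so the rules in this row evaluate $Y$ exactly. As $Y$ is nondecreasing in $x_v$, the entries of the row have expectation
$$(1-\sigma)\mathbb E_{\mu'}Y+\sigma\,\mathbb E\min\{Y_1,Y_2\}=\mathbb E_{\mu'}Y-\tfrac\sigma2\Delta(\mu').$$
By Lemma 7(1) and $\eta\le\zeta$, the expectation of $\Psi_j(\mu',h)(Y)$ exceeds this number by at most $2\zeta h$.

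Now let $\bar z_e$ and $\bar z'_e$ be the row expectations when $\Phi$ is applied to $X$ and $Y$. We have shown that
$$\bar z'_e\le\mathbb E_\mu Y-\tfrac\sigma2\,\mathbb E\,\Delta(\mu_{e1})+2\zeta h\qquad\text{for all }e.\tag{3}$$
Row $r$ is again evaluated exactly, so $\bar z_r=\mathbb E_\mu X$ and $\bar z'_r=\mathbb E_\mu Y$. Statement 1 follows from Lemma 7(1).

For statement 2, draw an arc according to the vector $\pi$ of Lemma 7 and condition on an ordinary outcome of that arc. Call the result $\mu'$. Lemma 7(2) and (3) give
$$\mathbb E_\mu Y-\zeta h\le\mathbb E_\mu Y-\tfrac\sigma2\,\mathbb E\,\Delta(\mu')+2\zeta h,$$
so $\mathbb E\,\Delta(\mu')\le6\zeta h/\sigma$. Since $\mathrm{disp}(\mu')\le\mathbb E_{\mu'}[Y-X]+\Delta(\mu')$, we obtain $\mathbb E\,\mathrm{disp}(\mu')\le(p+6\zeta/\sigma)h$.

Next, draw an arc according to the vector that Lemma 7 provides for $\Psi_j(\mu',h)$, and condition $\mu'$ on an *ordinary* outcome of it. Call the result $\mu''$. It averages to $\mu$, and the bound on the dispersion persists by concavity.

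Finally, apply Lemma 7(3) and (4) first to $\Phi$ and then to $\Psi_j(\mu',h)$. Each application contributes a factor $1+\sigma$. Replacing tilted by ordinary outcomes contributes a third such factor. This gives (1) and (2). ◀

The second lemma shows that the expected difference is almost preserved throughout the recursion.

▶ **Lemma 9.** *For every $h$-pair and $j\le T$, the rule $\Theta_j(\mu,h)$ and, if $j\ge1$, the rule $\Phi_j(\mu,h)$ satisfy $\mathsf L\le(1+\varepsilon)\tilde ph$.*

**Proof.** We show by induction that
$$\mathsf L(\Phi_j)\le g^{2j-1}\mathbb E_\mu[Y-X]+(4^j-1)\eta h,\qquad \mathsf L(\Theta_j)\le g^{2j}\mathbb E_\mu[Y-X]+2(4^j-1)\eta h.$$
This suffices because $g^{2T}\le1+\varepsilon$, $\mathbb E_\mu[Y-X]\le ph$, and $2\cdot4^T\eta\le p_0$.

A uniformly random quantile has the same expectation as its term, which settles $\Theta_0$. The bound for $\Phi_j$ follows from the bound for $\Theta_{j-1}$ and (1).

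It remains to consider the narrowing of $\Phi_j(\mu,h')$, where $h'=h/Q$. The difference $a_Y-a_X$ counts the integers $a$ with $f_X(a)<\rho\le f_Y(a)$. Therefore,
$$\mathbb E[a_Y-a_X]\le\frac g{h'}\sum_a\mathbb E[f_Y(a)-f_X(a)].$$
Only the at most $h+h'\le\frac32h$ integers with $\min I-h'<a<\max I$ contribute. Apply the bound for $\Phi_j$ to each clipped pair, and use the identity
$$\sum_{a\in\mathbb Z}\big(\mathrm{clip}_{[a,a+h']}Y-\mathrm{clip}_{[a,a+h']}X\big)=h'(Y-X).$$
This gives $\mathbb E[a_Y-a_X]\le g^{2j}\mathbb E_\mu[Y-X]+\frac32g(4^j-1)\eta h$, which completes the induction. ◀

The third lemma bounds the probability of any difference. Narrowing is almost free for systems of small dispersion. The other systems are rare, but they may carry most of the probability $p$. We control their contribution by Hölder's inequality.

▶ **Lemma 10.** *For every $h$-pair and $1\le j\le T$,*
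$$\mathsf P(\Phi_j(\mu,h))\le C_j(h)\,\tilde p^{\,1-\beta},\qquad\text{where }C_j(h):=(1+\sigma)^{7j}\big(jM+\theta^{j-1}h/U\big).$$

**Proof.** If $p\ge\zeta$, the right-hand side is at least $M\zeta\ge1$. We may thus assume $p<\zeta$, so that $\tilde p\le\tilde p^{\,1-\beta}$. Let $\mu''$ be as in Lemma 8, and let $\tilde p''$ be the value of $\tilde p$ in $\mu''$. Then $\mathbb E\tilde p''=\tilde p$. By (2) and Lemma 9,
$$\mathsf P(\Phi_j(\mu,h))\le g\,\mathbb E\,\mathsf P(\Theta_{j-1}(\mu'',h))+\frac{8K}\xi\tilde p.\tag{4}$$

Let $j=1$. Every value of $X$ or $Y$ is a multiple of $U$ or an endpoint of $I$, so there are at most $h/U+2$ gaps between consecutive possible values. A fixed gap separates the two quantiles with probability at most $\Pr_{\mu''}[X<Y]$. Thus, $\mathbb E\,\mathsf P(\Theta_0)\le(h/U+2)p$, and (4) proves the claim.

Now let $j\ge2$ and $h':=h/Q$. Call $\mu''$ *settled* if $\mathrm{disp}(\mu'')\le\sigma h'/2$. By Lemma 8 and Markov's inequality,
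$$\Pr[\mu''\text{ is not settled}]\le14Q\zeta/\sigma^2\le\sigma(1+\gamma Q)^{-1/\beta}.\tag{5}$$

Fix $\mu''$ and consider the narrowing of $\Phi_{j-1}(\mu'',h')$. If $a_Y>a_X$, then $\rho=f_Y(a_Y)>f_X(a_Y)$. Since $\rho$ is independent of $f_X$ and $f_Y$, the induction hypothesis for the clipped pair gives, for every fixed integer $a$,
$$\Pr[a_X<a_Y=a]\le\frac g{h'}\,C_{j-1}(h')(\tilde p'')^{1-\beta}.\tag{6}$$

*Case 1: $\mu''$ is settled.* Let $z$ attain the dispersion. Apply Lemma 8(1) to the pairs clipped to $[z,z+h']$ and to $[z-h',z]$. With probability at least $1-2\eta$,
$$f_Y(z)\le(\sigma/2+3\zeta)h'<\rho\le(1-\sigma/2-\zeta)h'\le f_X(z-h').$$
In this event, $z-h'\le a_X\le a_Y<z$. Up to an error of $2\eta$, it therefore suffices to sum (6) over $h'$ values of $a$.

*Case 2: $\mu''$ is not settled.* We always have $\min I-h'\le a_Y<\max I$. It therefore suffices to sum (6) over $(Q+1)h'$ values of $a$.

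Set $\omega:=1$ in Case 1 and $\omega:=1+\gamma Q$ in Case 2, and let
$$\bar C:=(1-\gamma)C_{j-1}(h)+\gamma C_{j-1}(h')=(1+\sigma)^{7(j-1)}\big((j-1)M+\theta^{j-1}h/U\big).$$
Narrowing occurs with probability $\gamma$, and $C_{j-1}(h')\le\bar C$. Hence, in both cases,
$$\mathsf P(\Theta_{j-1}(\mu'',h))\le g\,\omega\,\bar C\,(\tilde p'')^{1-\beta}+2\eta.$$
By (5), we have $\mathbb E\,\omega^{1/\beta}\le1+\sigma$. Hölder's inequality now gives
$$\mathbb E\big[\omega(\tilde p'')^{1-\beta}\big]\le\big(\mathbb E\,\omega^{1/\beta}\big)^\beta\big(\mathbb E\tilde p''\big)^{1-\beta}\le(1+\sigma)\tilde p^{\,1-\beta}.$$
Substituting into (4), we obtain
$$\mathsf P(\Phi_j(\mu,h))\le(1+\sigma)^7\bar C\,\tilde p^{\,1-\beta}+M\tilde p\le C_j(h)\,\tilde p^{\,1-\beta}.\qquad◀$$

**Proof of Proposition 5.** Draw $\Phi=\Phi_T(\mu,H)$ and set $y_v:=\Phi(x_v)/U$ for every node $v$. Since $\Phi$ is a rule, $y\in[0,D]^V$, $y_s=0$, and $y_t=D$.

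For an arc $r=(u,v)$, take the $H$-pair with $I=[0,H]$. Then $p=p_r$, $\Phi(Y)=\Phi(x_v)$, and $\Phi(X)\le\Phi(x_u)+\ell(r)$. In the original units, this gives
$$\mathrm{ex}_r(y)\le(\Phi(Y)-\Phi(X))/U.$$
If $p_r=0$, then $X=Y$ almost surely, which proves statement 1. Statement 2 follows from Lemma 9. Statement 3 follows from Lemma 10, since $C_T(H)\le2(TM+1)$ and $\tilde p^{\,1-\beta}\le p_0^{-\beta}\tilde p$.

The recursion has depth $O(T)$ and branching at most $mK$. A narrowing is evaluated by binary search with $O(\log H)$ evaluations of the same underlying rule. All random choices can be simulated exactly, where the uniform numbers in $\Theta_0$ are generated bit by bit as needed. Since $K$ and $\log H$ are at most $(D/\varepsilon)^{O(1)}$ and $H\le(D/\varepsilon)^{O(T)}$, the expected running time is $(D/\varepsilon)^{O(T)}$. ◀

### 3.4 From Potentials to Interdiction Strategies

Removing every arc of positive excess may exceed the budget by a factor of about $A$. We therefore keep only a short random interval of the potential. This yields our main theorem.

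▶ **Theorem 11.** *Let $\varepsilon\in(0,1/2]$. Each of S-SP-IP, T-STP-IP, and T-SDP-IP, the latter two with or without waiting time constraints, admits*

1. *a $\big(1+\varepsilon,(\log m/\varepsilon)^{O(1)}\big)$-approximation algorithm with expected running time $(m/\varepsilon)^{O(\log^2(m/\varepsilon))}$, and*
2. *for every fixed $\delta\in(0,1]$, a $\big(1+\varepsilon,O(m^\delta\varepsilon^{-O(1)})\big)$-approximation algorithm with expected running time $(m/\varepsilon)^{O(1/\delta^2)}$.*

**Proof.** By Observation 3, it suffices to consider S-SP-IP. We prove the cost bound $(1+6\varepsilon)B$ for $\varepsilon\le1/10$ and then rescale $\varepsilon$. If there is an $s$-$t$-cut of cost at most $B$, we return it. Otherwise, $\mathrm{OPT}(B)$ is finite.

Choose $D:=\lceil C_1(m/\varepsilon)^{C_0}\rceil$ so large that $w:=\varepsilon D/A\ge2n$. By the bounds on $A$, an absolute constant $C_0$ suffices in both settings. In Setting II, the constant $C_1$ may depend on $k$.

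Consider all targets $\Gamma=2^i\ell(r)$ with $\ell(r)>0$ and $0\le i\le\lceil\log_2n\rceil$. If $\mathrm{OPT}(B)>0$, one of them lies in $(\mathrm{OPT}(B)/2,\mathrm{OPT}(B)]$, because a shortest path has fewer than $n$ arcs. For each target, define
$$\ell'(r):=\min\{D,\lceil\ell(r)D/\Gamma\rceil\}.$$
With respect to these lengths, use linear programming to search for a system of level $4T+2$ with
$$p_r=0\ \text{ whenever }c(r)>B,\qquad \sum_{r:\,c(r)\le B}c(r)p_r\le B.$$
If $\Gamma\le\mathrm{OPT}(B)$, the capped distance labeling of an optimal solution provides such a system. If no target is feasible, then $\mathrm{OPT}(B)=0$, and we return $\emptyset$. Otherwise, we take the largest feasible target, so $\Gamma\ge\mathrm{OPT}(B)/2$.

Sample $y$ by Proposition 5, and choose $z\in[0,D-w]$ uniformly. Let $S$ be the set of arcs of positive excess under $\mathrm{clip}_{[z,z+w]}y$. If $r=(u,v)\in S$, then $\mathrm{ex}_r(y)>0$ and
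$$y_u+\ell'(r)-w<z<y_v-\ell'(r).$$
This interval has length at most $\mathrm{ex}_r(y)+w$. Therefore,
$$\Pr[r\in S]\le\frac{\mathbb E[\mathrm{ex}_r(y)]+w\Pr[\mathrm{ex}_r(y)>0]}{D-w}\le\frac{1+2\varepsilon}{1-\varepsilon}(p_r+p_0).$$
Arcs of cost greater than $B$ never belong to $S$, and $mp_0\le\varepsilon$. Hence,
$$\mathbb E\,c(S)\le\frac{(1+2\varepsilon)(1+\varepsilon)}{1-\varepsilon}B\le(1+5\varepsilon)B.$$
For fixed $y$, only $O(m)$ different sets arise as $z$ varies, so we can compute the cheapest one. By Markov's inequality, it costs at most $(1+6\varepsilon)B$ with probability at least $\varepsilon/2$. We repeat the sampling until this happens.

Every simple $s$-$t$-path avoiding $S$ has $\ell'$-length at least $w$. Its original length is thus at least
$$\frac{(w-n)\Gamma}D\ge\frac{\varepsilon\,\mathrm{OPT}(B)}{4A}.$$
Setting I gives statement 1. Setting II, with $k$ a sufficiently large multiple of $\lceil1/\delta\rceil$, gives statement 2. ◀

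## 4 Extensions

In this section, we consider *hard* budgets, which may not be exceeded. We first show that Theorem 11 handles most of them. We then relate the general case to temporal separators.

### 4.1 Hard Budgets Away from Critical Values

Assume that all lengths are integers in $\{0,\dots,W\}$, where $W\ge1$. For the temporal problems, $n$ and $W$ refer to the static instance of Observation 3.

Let $\kappa:=\lceil\log_2(nW)\rceil$. For $i\in\{0,\dots,\kappa\}$, let $b_i$ be the minimum cost of a set of value at least $2^i$. We call a budget *$\varepsilon$-critical* if it lies in one of the $\kappa+1$ intervals $[b_i,(1+\varepsilon)b_i)$.

▶ **Theorem 12.** *Suppose that either algorithm of Theorem 11 is run with budget $B/(1+\varepsilon)$. Its output always costs at most $B$. If $B$ is not $\varepsilon$-critical, its approximation factor with respect to $\mathrm{OPT}(B)$ is at most twice the factor in Theorem 11.*

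*In particular, let $W=m^{O(1)}$ and $\phi\in(0,1/2]$. There is an algorithm with expected running time quasi-polynomial in $m/\phi$ that never exceeds the budget and has the following property: on every graph, it achieves the factor $(\log m/\phi)^{O(1)}$ for all but a $\phi$-fraction of the budgets in every interval $[B_0,2B_0]$.*

**Proof.** The cost bound is immediate. Let $B$ not be $\varepsilon$-critical. We may assume $\mathrm{OPT}(B)\ge1$. Choose the largest $i\le\kappa$ with $2^i\le\mathrm{OPT}(B)$. Then $B\ge b_i$ and therefore $B\ge(1+\varepsilon)b_i$, so $\mathrm{OPT}(B/(1+\varepsilon))\ge2^i$.

If $i<\kappa$, then $2^i>\mathrm{OPT}(B)/2$. If $i=\kappa$, both optima are infinite, since every finite value is smaller than $nW$. This proves the first statement.

For the second statement, set $\varepsilon:=\phi/(4\kappa+4)$. Each critical interval meets $[B_0,2B_0]$ in a set of length at most $2\varepsilon B_0$, and the claim follows by summation. ◀

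For integer costs and integer $B_0$, the same guarantee can be obtained when only integer budgets are counted. If $2\varepsilon B_0\ge1$, each critical interval contains at most $4\varepsilon B_0$ of them. Whenever $\varepsilon B<1$, we can apply Theorem 11 to $B$ itself, since $(1+\varepsilon)B<B+1$.

### 4.2 Arbitrary Hard Budgets and Temporal Separators

We now reduce the following problem to T-SDP-IP with a hard budget.

> INSTANCE: A temporal graph $G$ with terminals $s$ and $t$, no arc from $s$ to $t$, and a positive integer weight $w(v)$ for every other node $v$
>
> TASK: Find a *temporal separator* of minimum weight, i.e., a set $C\subseteq V\setminus\{s,t\}$ that meets every temporal $s$-$t$-path.

We may assume that no arc enters $s$ or leaves $t$. Let $t_1<\dots<t_k$ be the distinct start and arrival times of the $m$ arcs of $G$.

For positive integers $D$ and $F$, we construct a temporal graph $G'$ in which all traversal times are zero. It has the nodes $s$ and $t$, a node $z_r$ for every arc $r$ of $G$, and nodes $(v,1),\dots,(v,k)$ for every $v\notin\{s,t\}$. We also write $(s,i):=s$ and $(t,i):=t$. The arcs are as follows.

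- For every $v\notin\{s,t\}$ and $d\in\{0,\dots,D\}$, there is a *node path* through $s,(v,k),(v,k-1),\dots,(v,1),t$. All its arcs have start time $d$ and cost $w(v)$.
- For every arc $r$ and $d\in\{1,\dots,D\}$, there is an *arc path* consisting of an arc $(s,z_r)$ at time $d-1$ and an arc $(z_r,t)$ at time $d$. Both have cost $(D+1)F+1$.
- If $r$ leaves $u$ at time $t_i$ and reaches $v$ at time $t_j$, there is an arc from $(u,i)$ to $z_r$ at time $D$ and an arc from $z_r$ to $(v,j)$ at time $0$. Both cost more than the budget.

Let $B'$ be the cost of removing one arc from every node path and every arc path. The budget is $B:=B'+(D+1)F$. The graph $G'$ has at most $16Dm^2$ arcs.

▶ **Lemma 13.** *If $G$ has a temporal separator of weight at most $F$, then the constructed instance of T-SDP-IP satisfies $\mathrm{OPT}(B)\ge D$. Conversely, every solution of cost at most $B$ and value at least $2$ yields, in polynomial time, a temporal separator of weight at most $(D+1)F$.*

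**Proof.** Let $C$ be a separator of weight at most $F$. Call the nodes $(v,i)$ with $v\in C$ *free*. Call $s$ *reached*, and call $(v,i)$ reached if a temporal path from $s$ in $G-C$ arrives at $v$ by time $t_i$. Call $z_r$ reached if the node $(u,i)$ representing the departure of $r$ is reached. All other nodes, including $t$, are *unreached*.

For $v\in C$, remove the first and the last arc of every node path of $v$. From every other node path and every arc path, remove the unique arc that leads from a reached to an unreached node. The total cost is at most $B$.

No remaining arc leads from a reached to an unreached node. The remaining arcs from reached to free nodes have start time $0$, and those from free to unreached nodes have start time $D$. Every remaining $s$-$t$-path therefore has duration at least $D$.

Conversely, let $S$ have cost at most $B$ and value at least $2$. The node paths and arc paths are arc-disjoint and have duration at most $1$, so each of them loses an arc. By the budget constraint, every arc path loses exactly one. Let $C$ be the set of nodes $v$ for which some node path loses two or more arcs. Then $w(C)\le(D+1)F$.

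Call a node of $G'$ *fresh at time $d$* if it can be reached from $s$ using only remaining arcs of start time $d$. We use two facts.

- *If $v\notin C\cup\{s,t\}$ and $(v,j)$ is fresh at time $0$, then $(v,i)$ is fresh at time $D$ for every $i\ge j$.* Indeed, suppose that $(v,j)$ is fresh at time $d-1$ or $d$. The single arc removed from the node path of $v$ at time $d$ must lie after $(v,j)$, since otherwise an $s$-$t$-path of duration at most $1$ remains. Thus, all $(v,i)$ with $i\ge j$ are fresh at time $d$, and the fact follows by induction.
- *If $z_r$ is fresh at time $D$, then it is fresh at time $0$.* Indeed, if $z_r$ is fresh at time $d\ge1$, then the arc $(z_r,t)$ at time $d$ has been removed. Hence, the arc $(s,z_r)$ at time $d-1$ remains, and $z_r$ is fresh at time $d-1$.

Suppose that $G-C$ contains a temporal $s$-$t$-path. For its first arc $r$, the node $z_r$ is fresh at time $D$. Applying the two facts alternately along the path shows that $t$ is fresh at time $0$. This gives a path of duration zero, which is a contradiction. ◀

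▶ **Theorem 14.** *Let $\alpha$ be nondecreasing with $1\le\alpha(m)\le\sqrt m$. Suppose that T-SDP-IP with zero traversal times has a $(1,\alpha(m))$-approximation algorithm running in polynomial (quasi-polynomial) time. Then the minimum weight temporal separator problem can be approximated within a factor $2\alpha(272m^4)+4$ in polynomial (quasi-polynomial) time.*

**Proof.** We may assume that the optimal weight $F^\star$ is positive. Run the assumed algorithm on $G'$ for all $D\le17m^2$ and all powers of two $F$ up to twice the total weight. Return the lightest separator obtained from Lemma 13.

Consider a value $F$ with $F^\star\le F<2F^\star$ and the least $D$ with $D>\alpha(16Dm^2)$. The bounds on $\alpha$ give $2\le D\le17m^2$, and the minimality of $D$ gives $D\le\alpha(272m^4)+1$.

By Lemma 13, the algorithm finds a solution of value at least $D/\alpha(16Dm^2)>1$. As all times in $G'$ are integers, this value is at least $2$. The resulting separator has weight at most $(D+1)F\le(2\alpha(272m^4)+4)F^\star$. ◀

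By Observation 3, a polylogarithmic approximation for S-SP-IP under every hard budget would likewise give one for temporal separators.

## 5 Conclusion

With budget $(1+\varepsilon)B$, static and temporal shortest path interdiction can be approximated within $(\log m/\varepsilon)^{O(1)}$ in expected quasi-polynomial time, and within $O(m^\delta\varepsilon^{-O(1)})$ in expected polynomial time for every fixed $\delta>0$. For polynomially bounded integer lengths, the additional budget is needed only just above logarithmically many critical values.

Our results leave two questions open. The first is whether the polylogarithmic guarantee with budget $(1+\varepsilon)B$ can be reached in polynomial time. The second is whether it holds for every hard budget. By Theorem 14, a positive answer to the second question requires a polylogarithmic approximation for temporal separators.

## References

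1. G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella. Length-bounded cuts and flows. *ACM Transactions on Algorithms*, 7(1), 2010.
2. M. O. Ball, B. L. Golden, and R. V. Vohra. Finding the most vital arcs in a network. *Operations Research Letters*, 8(2):73–76, 1989.
3. B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *Proceedings of FOCS*, 2011.
4. A. Bar-Noy, S. Khuller, and B. Schieber. The complexity of finding most vital arcs and nodes. Technical Report CS-TR-3539, University of Maryland, 1995.
5. J. Boeckmann, C. Thielen, and A. Wittmann. Complexity of the temporal shortest path interdiction problem. In *Proceedings of SAND*, 2023. doi:10.4230/LIPIcs.SAND.2023.9.
6. C. Burch, R. Carr, S. Krumke, M. Marathe, C. Phillips, and E. Sundberg. A decomposition-based pseudoapproximation algorithm for network flow inhibition. In *Network Interdiction and Stochastic Integer Programming*, pages 51–68. Kluwer, 2003.
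7. C. Chekuri, S. Khanna, J. Naor, and L. Zosin. A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM Journal on Discrete Mathematics*, 18(3):608–625, 2005.
8. E. Chlamtáč and P. Kolman. How to cut a ball without separating: Improved approximations for length bounded cut. In *Proceedings of APPROX/RANDOM*, 2020.
9. R. Dondi and M. Lafond. Novel complexity results for temporal separators with deadlines, 2025. arXiv:2503.03568.
10. C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4):211–407, 2014.
11. S. Gaubert and J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Transactions of the American Mathematical Society*, 356(12):4931–4950, 2004.
12. D. Kempe, J. Kleinberg, and A. Kumar. Connectivity and inference problems for temporal networks. In *Proceedings of STOC*, pages 504–513, 2000.
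13. L. Khachiyan, E. Boros, K. Borys, K. Elbassioni, V. Gurvich, G. Rudolf, and J. Zhao. On short paths interdiction problems: Total and node-wise limited interdiction. *Theory of Computing Systems*, 43(2):204–233, 2008.
14. E. Lee. Improved hardness for cut, interdiction, and firefighter problems. In *Proceedings of ICALP*, 2017. arXiv:1607.05133.
15. E. Levey and T. Rothvoss. A $(1+\varepsilon)$-approximation for makespan scheduling with precedence constraints using LP hierarchies. In *Proceedings of STOC*, 2016.
16. G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *Proceedings of SPAA*, 2013.
17. OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.
18. H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430, 1990.
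19. P. Zschoche, T. Fluschnik, H. Molter, and R. Niedermeier. The complexity of finding small separators in temporal graphs. *Journal of Computer and System Sciences*, 107:72–92, 2020.
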